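\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\vec}{\mathbf}
\renewcommand{\bar}{\overline}
\newcommand{\ubar}{\underline}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{The Sharp Speed--Clearance Exponent of Fixed-Size Conic Safe Sets for Integrator Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the nested square-root safety filter of Fisher and Annaswamy can be improved, for a chain of $n$ integrators with fixed, finite limits on the states and the input. We score a safe set by the largest factor $\lambda$ such that it admits every safe motion with wall clearance $\delta$, replayed at $\lambda$ times its speed. Under the gain condition of its feasibility theorems, their filter has $\lambda=O(\delta^{1/2-1/n})$ for $n\geq2$. We prove that, among all safe sets described by a fixed number of second-order cone constraints, the infimum of the achievable exponents is $1/4-1/n$ for $n\geq4$. Explicit filters approach this exponent, and no fixed number of constraints attains it. In particular, such sets can keep $\lambda$ bounded away from zero as $\delta\to0$ if and only if $n\leq3$. For linear matrix inequalities of size $k\leq n/2$ the infimum is $1/(2k)-1/n$. Both bounds extend to multi-input chains in bounded polytopes.
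\end{abstract}

\section{Introduction}\label{sec:intro}

A safety filter based on a control barrier function (CBF) \cite{ames} modifies a nominal input so that the state stays in a chosen set. When the actuator saturates, that set may contain only states from which a bounded input can keep the plant safe \cite{agrawal}. The largest such set is usually hard to describe, so practical designs use a convex subset with a short description. High-order CBFs with linear gains give polyhedra for linear plants with affine constraints \cite{mousavi}. Implicit invariant sets \cite{anevlavis} and linear predictive filters \cite{wabersich} use auxiliary variables together with linear or convex quadratic constraints.

For integrator chains, Doeser et al.\ \cite{doeser} characterize invariant sets through roots of polynomials and obtain analytical expressions for orders $n\leq4$. Fisher and Annaswamy \cite{fisher} reach every order with a recursion of nested square roots. Their tuning procedure takes a clearance $\delta$ and ensures that the plant may rest at distance $\delta$ from a wall. For $n\geq3$, a smaller clearance forces a lower speed throughout the corridor. This paper determines the power of $\delta$ by which that loss can be reduced.

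The safe set of \cite{fisher} is described by $O(n^2)$ second-order cone constraints, or equivalently by linear matrix inequalities (LMIs) of size two. We compare it with all sets described by a fixed number of LMIs of size $k$, with arbitrary auxiliary variables and with coefficients retuned for each $\delta$.

The closest earlier lower bounds concern exact representations of cones. Fawzi \cite{fawzi} and Ahmadi et al.\ \cite{ahmadi} showed that the cone of nonnegative univariate quartics has no second-order cone representation. Averkov \cite{averkov} extended this to degree $2k$ and LMIs of size $k$. Their arguments use the zeros of a slack matrix. In our problem the clearance and the actuator make every slack positive. Our main obstruction instead uses the growth of a factorization at infinity. It also covers the borderline case $n=2k$, which for $k=2$ is the order of the quadrotor model in \cite{fisher}. We know of no earlier bound of this kind for safe sets.

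For fixed $n$ and fixed finite limits, and with the speed ratio $\Lambda$ of Definition~\ref{def:ratio}, our contributions are:
\begin{enumerate}
\item a proof that, for $n\geq2k$, safe sets described by $s$ LMIs of size $k$ have $\Lambda=O(\delta^{1/(2k)-1/n+\eta})$ for some $\eta>0$ depending only on $n$, $k$ and $s$;
\item an explicit filter whose exponent is arbitrarily close to $1/(2k)-1/n$, and which for $k=2$ uses only unnested square roots;
\item a proof that the recursion of \cite{fisher}, under its gain condition, has $\Lambda=O(\delta^{1/2-1/n})$, an exponent that polyhedra already approach; and
\item an extension of the first two results to multi-input chains in bounded polytopes.
\end{enumerate}
Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:problems} poses the two problems solved in Sections~\ref{sec:limit} and~\ref{sec:filter}. Section~\ref{sec:multi} treats several inputs, Section~\ref{sec:quad} specializes to the quadrotor, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

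\section{Preliminaries}\label{sec:prelim}

The plant and its constraints are
\begin{gather}
\dot x_1=x_2,\ \dots,\ \dot x_{n-1}=x_n,\ \dot x_n=u,\label{eqn:plant}\\
\ubar x_j\leq x_j\leq\bar x_j\quad(1\leq j\leq n),\qquad \ubar u\leq u\leq\bar u.\label{eqn:limits}
\end{gather}
We write $\ubar x_{n+1}=\ubar u$ and $\bar x_{n+1}=\bar u$. All limits are finite, and $\ubar x_j<0<\bar x_j$ for $j\geq2$. After translating and rescaling, the walls are at $\ubar x_1=-1$ and $\bar x_1=1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$, $k$ and the limits.

\subsection{Definitions}

\begin{definition}
Let $\lambda\in(0,1]$ and $\delta\in[0,1/2]$. A function $g:[0,\infty)\to\bbR$ with $g^{(n-1)}$ Lipschitz is \emph{$(\lambda,\delta)$-admissible} if
\begin{equation}
|g|\leq1-\delta,\qquad \lambda^j\ubar x_{j+1}\leq g^{(j)}\leq\lambda^j\bar x_{j+1}\quad(1\leq j\leq n)
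\end{equation}
almost everywhere. The set of initial states $(g(0),\dots,g^{(n-1)}(0))$ of such functions is $K(\lambda,\delta)$. The \emph{maximal safe set} is $K=K(1,0)$.
\end{definition}

The $(\lambda,\delta)$-admissible functions are exactly the replays $t\mapsto g(\lambda t)$ of safe motions $g$ that keep distance $\delta$ from both walls. Any set from which a filter enforces \eqref{eqn:limits} for all time lies in $K$.

\begin{definition}\label{def:ratio}
The \emph{speed ratio} of $S\subset\bbR^n$ at clearance $\delta$ is
\begin{equation}
\Lambda(S,\delta)=\sup\{\lambda\in(0,1]:K(\lambda,\delta)\subset S\},\qquad\sup\emptyset=0.
\end{equation}
\end{definition}

\begin{definition}
Let $k,s\geq1$. A set is \emph{$(k,s)$-representable} if it is an affine image of
\begin{equation}\label{eqn:lift}
Z=\{\vec z\in\bbR^d:L_1(\vec z)\succeq0,\dots,L_s(\vec z)\succeq0\},
\end{equation}
where $d$ is arbitrary and each $L_\ell$ is an affine map into symmetric matrices of size at most $k$.
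\end{definition}

Affine equations in $\vec z$ cost nothing, since they can be eliminated. The case $k=1$ gives polyhedra, and $k=2$ gives the sets representable by second-order cones \cite{bental}.

\subsection{A Factorization Lemma}

The following is a form of the factorization theorem of \cite{gpt}, with a standard rescaling (see \cite{psdrank}). We write $\langle A,B\rangle=\tr(AB)$.

\begin{lemma}\label{lem:factor}
Let $Q$ be nonempty and $(k,s)$-representable. Let $\phi_1,\dots,\phi_N$ be affine functions that are nonnegative on $Q$, and let $\pi_1,\dots,\pi_N>0$. There are positive semidefinite $k\times k$ matrices $A_\ell(q)$ and $B_\ell(i)$ such that, for all $q\in Q$ and all $i$,
\begin{equation}
\phi_i(q)=\sum_{\ell=1}^{s+1}\langle A_\ell(q),B_\ell(i)\rangle,\qquad
B_\ell(i)\preceq\pi_i^{-1}I,\qquad
\sum_{\ell=1}^{s+1}\tr A_\ell(q)=\sum_{i=1}^N\pi_i\phi_i(q).
\end{equation}
\end{lemma}
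\begin{proof}
Given in Appendix~\ref{app:factor}.
\end{proof}

\section{Problem Statements}\label{sec:problems}

For the lower wall, the recursion of \cite{fisher} is
\begin{equation}\label{eqn:recursion}
h_1=x_1+1,\qquad h_i=x_i+\gamma_{i-1}\sqrt{h_{i-1}}-\frac{\gamma_{i-2}^2}{2}-\epsilon_{i-1}\quad(2\leq i\leq n),
\end{equation}
with $\gamma_0=0$ and $\gamma_i,\epsilon_i>0$ for $i\geq1$. Its safe set $\bar S$ is defined by $h_i\geq\epsilon_i^2/\gamma_i^2$ and by similar inequalities for the other state constraints. Both feasibility theorems of \cite{fisher} require $\gamma_{n-1}^2\leq2\bar u$.

Replace each $\sqrt{h_i}$ by a variable $z_i$ with $z_i^2\leq h_i$ and $z_i\geq\epsilon_i/\gamma_i$. The set is unchanged, because each $h_i$ increases with $h_{i-1}$. Hence $\bar S$ is $(2,2n(n+1))$-representable.

\begin{proposition}\label{prop:recursion}
Let $n\geq2$ and $\delta\in(0,1/2]$. Every tuning with $\gamma_{n-1}^2\leq2\bar u$ has $\Lambda(\bar S,\delta)\leq C\delta^{1/2-1/n}$.
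\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:recursion}.
\end{proof}

Let $\Lambda_{k,s}(\delta)$ be the supremum of $\Lambda(S,\delta)$ over all $(k,s)$-representable sets $S\subset K$.

\begin{problem}[Limitation]\label{plm:limit}
Determine how fast $\Lambda_{k,s}(\delta)$ must vanish as $\delta\to0$.
\end{problem}

\begin{problem}[Construction]\label{plm:filter}
Approach that rate with a set that an explicit filter renders forward-invariant under \eqref{eqn:limits}.
\end{problem}

Both answers involve the exponent
\begin{equation}
\sigma_k=\frac1{2k}-\frac1n.
\end{equation}

\section{Solution to Problem~\ref{plm:limit}}\label{sec:limit}

\begin{theorem}\label{thm:limit}
Let $n\geq2k$ and $s\geq1$.
\begin{enumerate}
\item[(a)] There are $\eta=\eta(n,k,s)>0$ and a constant $C_s$, independent of $\delta$, such that
\begin{equation}
\Lambda_{k,s}(\delta)\leq C_s\,\delta^{\sigma_k+\eta}\qquad\text{for all }\delta\in(0,1/2].
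\end{equation}
\item[(b)] With $C$ independent of $s$ and $\delta$, we have $\Lambda_{k,s}(\delta)\leq2^{Cs}\delta^{\sigma_k}$ for all $\delta\in(0,1/2]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:limit}.
\end{proof}

\begin{remark}
The theorem does not assume that $S$ is invariant. It therefore applies to the feasible set of any predictive filter of fixed conic size that guarantees safety in continuous time. It also applies to a union of $p$ such sets. Indeed, $K$ is convex and bounded, and homogenizing the $p$ descriptions shows that the convex hull of the union is $(k,p(s+1))$-representable.
\end{remark}

\subsection{Intuition: Where Does the Exponent Come From?}

The actuator needs a time of about $\tau=\delta^{1/n}$ to change the position by $\delta$. Until then the plant essentially follows the Taylor polynomial of its initial state. LMIs of size $k$ can test exactly whether a polynomial of degree $2k-1$ crosses a wall, but they cannot do so in degree $2k$. For a motion slowed by $\lambda$, the term of degree $2k$ has size $(\lambda\tau)^{2k}$. Requiring it to fit inside the clearance gives $\lambda\lesssim\delta^{\sigma_k}$.

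The further loss $\delta^\eta$ comes from motions that touch the clearance line $k-1$ times early and once more much later. A fixed description cannot follow the last contact across all time scales.

\section{Solution to Problem~\ref{plm:filter}}\label{sec:filter}

We use one linear feedback and require its predicted trajectory to stay under an envelope. This is a variant of the output admissible sets of \cite{gilbert}. Commensurate real poles turn the requirement into polynomial inequalities, as in \cite{henrion}, and the split into slow and fast poles is classical \cite{kokotovic}. What produces the exponent is the choice of the two time scales and of an envelope of degree $2k-1$.

\subsection{Parameter Selection}

Suppose that $r:=2k\leq n$. Fix $\delta\in(0,1/2]$ and an integer $J\geq1$. Let $\beta$ be the smallest of $1$ and the numbers $-\ubar x_j,\bar x_j$ for $2\leq j\leq n+1$. Set
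\begin{equation}
\tau=\delta^{1/n},\qquad\mu=\mu_0\delta^{\sigma_k},\qquad\zeta=\frac{\beta}{4n^{n+1}},
\end{equation}
where $\mu_0\in(0,1/(2r)]$ is a small constant. Let $u=F\vec x$ be the feedback with the $n$ distinct poles
\begin{equation}
-\mu,\,-2\mu,\,\dots,\,-r\mu,\qquad-1/\tau,\,-2/\tau,\,\dots,\,-(n-r)/\tau.
\end{equation}
Under this feedback the position, starting from the state $\vec x$, is
\begin{equation}\label{eqn:modes}
f_{\vec x}(t)=(1-y)\,q_{\vec x}(y)+\sum_{i=1}^{n-r}d_i(\vec x)e^{-it/\tau},\qquad y=1-e^{-\mu t}.
\end{equation}
Here $q_{\vec x}$ is a polynomial of degree at most $r-1$, and both $q_{\vec x}$ and $d_i(\vec x)$ are linear in $\vec x$.

Put $R=\delta^{-1/(rJ)}$ and $y_j=\delta^{1/r}R^j$ for $0\leq j\leq J$, so that $y_J=1$. Let $\psi$ be the continuous function with
\begin{equation}\label{eqn:psi}
\psi=0\ \text{on }[0,y_0],\qquad\psi'(y)=r\,y_j\,y^{r-2}\ \text{on }(y_j,y_{j+1}).
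\end{equation}
The envelope, the barrier function and the safe set are
\begin{subequations}
\begin{align}
W(y)&=(1-\delta/2)\big(E(y)+\psi(y)\big),\qquad E(y)=1+y+\dots+y^{r-1},\\
h(\vec x)&=\min\Big\{\min_{0\leq y\leq1}\big(W(y)-|q_{\vec x}(y)|\big),\ \min_{1\leq i\leq n-r}\big(\zeta\delta-|d_i(\vec x)|\big)\Big\},\label{eqn:h}\\
S&=\{\vec x:h(\vec x)\geq0\}.\label{eqn:S}
\end{align}
\end{subequations}
If instead $n<2k$, take $r=n$ and $\mu=\mu_0$, so that there are no fast poles. In that case replace \eqref{eqn:h} by $h(\vec x)=1-\sup_{t\geq0}|f_{\vec x}(t)|$.

In both cases the filter, with any gain $\kappa>0$, is
\begin{equation}\label{eqn:filter}
u(t)=\argmin_{\ubar u\leq u\leq\bar u}|u-u_{nom}(t)|^2\quad\text{s.t.}\quad|u-F\vec x|\leq\kappa\max\{h(\vec x),0\}.
\end{equation}
This clips $u_{nom}$ to an interval. For $k=2$ and $n\geq4$, evaluating $h$ means minimizing $2(J+1)$ cubics over intervals, and each minimum takes at most one square root. The function $h$ is concave and Lipschitz, but it need not be smooth.

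\subsection{Main Result}

\begin{theorem}\label{thm:filter}
There are $\mu_0,c>0$, independent of $\delta$ and $J$, with the following properties. The filter \eqref{eqn:filter} is feasible on the set $S$ in \eqref{eqn:S}. For every measurable $u_{nom}$ it renders $S$ forward-invariant and enforces \eqref{eqn:limits} from every initial state in $S$. Moreover:
\begin{enumerate}
\item[(a)] If $n\geq2k$, then $S$ is $(k,4J+2n)$-representable and $\Lambda(S,\delta)\geq c\,\delta^{\sigma_k+1/(2kJ)}$.
\item[(b)] If $n<2k$, then $S$ is $(k,4)$-representable and $\Lambda(S,0)\geq c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:filter}.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $n$, $k$ and the limits, and let $\delta\to0$.
\begin{enumerate}
\item For $n\geq2k$, some fixed $s$ gives $\Lambda_{k,s}(\delta)=\Omega(\delta^\sigma)$ if and only if $\sigma>\sigma_k$.
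\item Some fixed $s$ keeps $\Lambda_{k,s}(\delta)$ bounded away from zero if and only if $n\leq2k-1$.
\item For $n\geq2k$, if $s\to\infty$ and $s=o(\log(1/\delta))$, then $\Lambda_{k,s}(\delta)=\delta^{\sigma_k+o(1)}$.
\end{enumerate}
The same statements hold when only controlled invariant sets are allowed.
\end{corollary}
\begin{proof}
The first two statements combine Theorem~\ref{thm:limit}(a) with Theorem~\ref{thm:filter}. For the third, use Theorem~\ref{thm:limit}(b), and take $J=\lfloor(s-2n)/4\rfloor$ in Theorem~\ref{thm:filter}(a). All the sets constructed are controlled invariant.
\end{proof}

\section{Extension to the Multi-Input Setting}\label{sec:multi}

Now let $\vec x_1^{(n)}=\vec u$ in $\bbR^m$ with $\|\vec u\|\leq\bar u$. The position must stay in a bounded polytope
\begin{equation}
\mathcal P=\{\vec z\in\bbR^m:\vec w_l^\top\vec z\leq1,\ 1\leq l\leq p\}.
\end{equation}
This is the bounded case of the extended problem in \cite{fisher}, with the origin placed in the interior. Let $K(\lambda,\delta)$ consist of the initial states of motions that stay in $(1-\delta)\mathcal P$ with $\|\vec u\|\leq\lambda^n\bar u$. Define $\Lambda$ and $\Lambda_{k,s}$ as before. Constants may now depend on $\mathcal P$.

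\begin{theorem}\label{thm:multi}
Theorem~\ref{thm:limit} and Corollary~\ref{cor:sharp} hold in this setting. The speed ratios in Theorem~\ref{thm:filter}(a) and (b) are achieved by explicit filters whose invariant sets are $(k,p(2J+n))$-representable and $(k,2p)$-representable, respectively.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:multi}.
\end{proof}

The walls cannot conflict, because a single linear feedback serves all of them. The theorem concerns a different filter from the multi-input conjecture of \cite{fisher} and does not address that conjecture.

\section{Example: Quadrotor Safety}\label{sec:quad}

The table lists the exponents of $\delta$ in the speed ratio, so smaller entries are better. A star marks an infimum that no fixed number of constraints attains.

\begin{center}
\begin{tabular}{lccccc}
\hline
Order $n$ & $2$ & $3$ & $4$ & $5$ & $6$\\
\hline
Recursion \eqref{eqn:recursion} with $\gamma_{n-1}^2\leq2\bar u$, at best & $0$ & $1/6$ & $1/4$ & $3/10$ & $1/3$\\
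Polyhedra ($k=1$) & $0^*$ & $1/6^*$ & $1/4^*$ & $3/10^*$ & $1/3^*$\\
Second-order cones ($k=2$) & $0$ & $0$ & $0^*$ & $1/20^*$ & $1/12^*$\\
LMIs of size three ($k=3$) & $0$ & $0$ & $0$ & $0$ & $0^*$\\
\hline
\end{tabular}
\end{center}

Each horizontal axis of the linearized quadrotor in \cite{fisher} is a chain with $n=4$. On one such axis the recursion has speed ratio at most $C\delta^{1/4}$. The filter \eqref{eqn:filter} achieves $c\,\delta^{1/(4J)}$ with $2(J+1)$ square roots. No fixed number of second-order cones removes the dependence on $\delta$, whereas four LMIs of size three do.

\section{Conclusions and Future Work}\label{sec:conclusion}

Within the class of fixed-size second-order cone descriptions, and for $n\geq4$, the exponent $1/2-1/n$ can be lowered to any number above $1/4-1/n$ and no further. The lower bound concerns conic descriptions. It does not cover arbitrary formulas with nonconcave operations or case distinctions.

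The comparison is asymptotic in $\delta$ at fixed order. We have not optimized the constants or compared the filters numerically. The speed ratio also measures only the safe set, and on the boundary of that set our filter allows only the input $F\vec x$. Natural next questions are the dependence of the constants on $n$ and the best value of $\eta(n,k,s)$ in Theorem~\ref{thm:limit}.

\appendix

\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

Write $Q=\Pi(Z)$ with $\Pi$ affine and $Z$ as in \eqref{eqn:lift}. By passing to the affine hull of $Z$, we may assume that $Z$ has an interior point $\vec z_0$. If $L_\ell(\vec z_0)\vec v=0$, then the affine function $\vec v^\top L_\ell(\vec z)\vec v$ is nonnegative near $\vec z_0$ and zero at $\vec z_0$, so it vanishes identically. Thus $L_\ell(\vec z)\vec v=0$ on $Z$, and hence for all $\vec z$. After removing these common kernels, every $L_\ell(\vec z_0)$ is positive definite.

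A strictly feasible semidefinite program that is bounded below has a dual optimum of the same value \cite{bental}. Applying this to the minimization of $\phi_i\circ\Pi$ over $Z$ gives $B_\ell(i)\succeq0$ with
\[
\phi_i(\Pi\vec z)=\inf_Q\phi_i+\sum_{\ell=1}^s\langle L_\ell(\vec z),B_\ell(i)\rangle.
\]
For each $q\in Q$ choose a preimage $\vec z\in Z$ and set $A_\ell(q)=L_\ell(\vec z)$. The nonnegative constant $\inf_Q\phi_i$ supplies one more block. Pad all blocks with zeros to size $k$.

Finally, let $D_\ell=(\sum_i\pi_iB_\ell(i))^{1/2}$, with pseudoinverse $D_\ell^+$. Replace $A_\ell$ by $D_\ell A_\ell D_\ell$ and $B_\ell$ by $D_\ell^+B_\ell D_\ell^+$. The inner products are unchanged, because the range of $B_\ell(i)$ lies in that of $D_\ell$. The matrix $\sum_i\pi_iB_\ell(i)$ is now the orthogonal projector onto the range of $D_\ell$, which contains the range of $A_\ell(q)$. This gives the other two assertions. \hfill$\Box$

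\section{Proof of Proposition~\ref{prop:recursion}}\label{app:recursion}

Fix a smooth, compactly supported $\chi:\bbR\to[0,1]$ equal to $1$ near $0$. Suppose that $K(\lambda,\delta)\subset\bar S$. For small $c$, the function $-c\lambda t\,\chi(\lambda t)$ is $(\lambda,\delta)$-admissible. At its initial state $h_1=1$ and $x_2=-c\lambda$, so $h_2>0$ gives $\gamma_1\geq c\lambda$.

Now evaluate \eqref{eqn:recursion} at the rest state $(-1+\delta,0,\dots,0)\in K(\lambda,\delta)$, where all $h_i$ are positive. Put $v_i=\gamma_i\sqrt{h_i}$ and $\omega_i=\gamma_i/\sqrt{h_i}$. For $1\leq i\leq n-1$, the recursion gives $h_{i+1}\leq v_i$ and $v_i\geq\gamma_{i-1}^2/2$. Hence, for $1\leq i\leq n-2$,
\[
\omega_{i+1}=\frac{v_{i+1}}{h_{i+1}}\geq\frac{\gamma_i^2}{2v_i}=\frac{\omega_i}{2},\qquad
\gamma_{i+1}^2=\omega_{i+1}v_{i+1}\geq\frac{\omega_{i+1}\gamma_i^2}{2}.
\]
Since $\omega_1=\gamma_1/\sqrt\delta$, we obtain $2\bar u\geq\gamma_{n-1}^2\geq c\,\gamma_1^n\delta^{-(n-2)/2}$. Therefore $\lambda\leq C\gamma_1\leq C\delta^{1/2-1/n}$. \hfill$\Box$

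\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Let $r=2k$ and $P_{\vec a}(t)=\prod_{i=1}^k(t-a_i)^2$. Call a pair $(T,M)$ with $T\geq1$ and $M>0$ \emph{achievable} if some $(k,s)$-representable set $Q$ of polynomials of degree at most $n$ satisfies
\begin{equation}\label{eqn:sandwich}
P_{\vec a}\in Q\quad\forall\vec a\in[0,T]^k,\qquad q(t)+M(1+t^n)\geq0\quad\forall q\in Q,\ t\geq0.
\end{equation}
Achievability is preserved when $T$ decreases or $M$ increases. The slack of $P_{\vec a}$ at $t$ is
\[
\Phi(\vec a,t)=P_{\vec a}(t)+M(1+t^n).
\]
Step 1 turns a safe set into an achievable pair. Step 2 shows that $\Phi$ has no finite factorization. Steps 3 and 4 prove the two parts of the theorem.

\subsubsection*{Step 1: From a Safe Set to an Achievable Pair}

Let $S$ be $(k,s)$-representable with $K(\lambda,\delta)\subset S\subset K$, and put $\tau=\delta^{1/n}$. For a state $\vec x$, let $p_{\vec x}(t)=\sum_{j=1}^nx_jt^{j-1}/(j-1)!$. By Taylor's formula, $u\leq\bar u$ and $x_1\geq-1$ imply
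\begin{equation}\label{eqn:wall}
p_{\vec x}(t)+\bar u\,t^n/n!\geq-1\qquad\forall\vec x\in K,\ t\geq0.
\end{equation}

Take $\chi$ from Appendix~\ref{app:recursion}. The functions $\chi P_{\vec b}$ with $\vec b\in[0,1]^k$ are uniformly bounded, together with their first $n$ derivatives. So there is a constant $c_0>0$ such that, for all $\vec a\in[0,1/\tau]^k$,
\begin{equation}\label{eqn:test}
g_{\vec a}(t)=-1+\delta+c_0\,\chi(\lambda t)\,P_{\lambda\tau\vec a}(\lambda t)
\end{equation}
takes values in $[-1+\delta,0]$ and is $(\lambda,\delta)$-admissible. Near $t=0$ we have $g_{\vec a}(\tau t)=-1+\delta+c_0(\lambda\tau)^rP_{\vec a}(t)$.

Let $Q$ be the image of $S$ under the affine map
\[
\vec x\longmapsto\frac{p_{\vec x}(\tau t)+1-\delta}{c_0(\lambda\tau)^r}+\begin{cases}t^r,&n=r,\\0,&n>r.\end{cases}
\]
This map sends the initial state of $g_{\vec a}$ to $P_{\vec a}$. When $n=r$, the last term restores the leading monomial, which $p_{\vec x}$ omits. By \eqref{eqn:wall}, every $q\in Q$ satisfies $q(t)\geq-\delta(1+\bar u t^n/n!)/(c_0(\lambda\tau)^r)$ for $t\geq0$. Thus the following pair is achievable:
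\begin{equation}\label{eqn:pair}
T=\delta^{-1/n},\qquad M=C\,(\delta^{\sigma_k}/\lambda)^r.
\end{equation}

\subsubsection*{Step 2: Ruling Out a Finite Factorization}

\begin{lemma}\label{lem:infinite}
Let $n\geq2k$ and $M>0$. On $\bbN^k\times\bbN$, the function $\Phi$ is not a finite sum $\sum_\ell\langle A_\ell(\vec a),B_\ell(t)\rangle$ with positive semidefinite $k\times k$ matrices $A_\ell(\vec a)$ and $B_\ell(t)$.
\end{lemma}

We assume no regularity of the factors, so we compare their growth rates in an ordered extension of $\bbR$. Such fields are used to study conic representations, by a different method, in \cite{scheiderer}.

\begin{proof}
Suppose that such a sum exists. Splitting every matrix into $k$ positive semidefinite terms of rank at most one gives
\begin{equation}\label{eqn:squares}
\Phi(\vec a,t)=\sum_\nu f_{\nu,\vec a}(t)^2,\qquad f_{\nu,\vec a}\in V_\nu.
\end{equation}
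The sum is finite, and each $V_\nu$ is a space of real sequences that has dimension at most $k$ and does not depend on $\vec a$.

\emph{Orders of growth.} Fix a nonprincipal ultrafilter on $\bbN$ and call its members \emph{large}. Sequences modulo agreement on a large set form an ordered field $\mathbb F\supset\bbR$. In each $V_\nu$, the sequences that are zero in $\mathbb F$ form a finite-dimensional subspace. All of them therefore vanish on one common large set $\Omega$. Restrict all sequences to $\Omega$ and discard the spaces that become zero. Each $V_\nu$ now embeds in $\mathbb F$, so each nonzero member of $V_\nu$ is nonzero on a large set.

For $f,g\in\mathbb F$, write $f\ll g$ if $|f|<\varepsilon|g|$ for every real $\varepsilon>0$. Two nonzero elements have the \emph{same order} if neither is $\ll$ the other. In that case $f-\theta g\ll g$ for a real $\theta\neq0$, namely the limit of $f/g$ along the ultrafilter.

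Let $\mathcal V\subset\mathbb F$ be the real span of $1,t,\dots,t^n$ and of all products of two members of the same $V_\nu$. Elements of distinct orders are linearly independent, so only finitely many orders occur in $\mathcal V$. Choose a positive element of $\mathcal V$ of each such order, and include $1,t,\dots,t^n$ among the choices. The chosen elements form a basis, since subtracting a multiple of one of them lowers the order of any nonzero element.

For a basis element $w$, let $\xi_w:\mathcal V\to\bbR$ be its coordinate functional. Then $\xi_w(f)=0$ if $f\ll w$, and $\xi_w(f)>0$ if $f$ is positive and has the same order as $w$.

\emph{Fixing $k-1$ roots.} Choose $g_\nu\in V_\nu$ of the largest order. Then
\[
V_\nu=\bbR g_\nu\oplus U_\nu,\qquad U_\nu=\{f\in V_\nu:f\ll g_\nu\},\qquad\dim U_\nu\leq k-1.
\]
There are $a_1,\dots,a_{k-1}\in\Omega$ such that no nonzero member of any $U_\nu$ vanishes at all of them. To see this, choose the points one at a time. For each $\nu$, take a nonzero member of $U_\nu$ that vanishes at the earlier points, if there is one. These finitely many sequences are simultaneously nonzero on a large set, and we take the next point from that set. Every nontrivial space of remaining sequences then loses a dimension.

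Put $\vec a=(a_1,\dots,a_{k-1},b)$ and let $b$ range over $\bbN$. From now on, ``bounded'' means bounded as a function of $b$. Let $\theta_\nu(b)$ be the coefficient of $g_\nu$ in $f_{\nu,\vec a}$. The values $\Phi(\vec a,a_i)=M(1+a_i^n)$ for $i<k$ do not depend on $b$. By \eqref{eqn:squares}, the numbers $f_{\nu,\vec a}(a_i)$ are bounded. Evaluation at $a_1,\dots,a_{k-1}$ is injective on $U_\nu$, so
\begin{equation}\label{eqn:bounded}
\theta_\nu(b)\text{ is bounded}\quad\Longrightarrow\quad f_{\nu,\vec a}\text{ is bounded in }V_\nu.
\end{equation}

\emph{Moving the last root.} For each $b$, apply $\xi_w$ to \eqref{eqn:squares}. Terms with $g_\nu^2\ll w$ contribute nothing. If $g_\nu^2$ has the order of $w$, then $f_{\nu,\vec a}^2-\theta_\nu(b)^2g_\nu^2\ll w$. Hence
\begin{equation}\label{eqn:coefficient}
\xi_w\big(\Phi(\vec a,\cdot)\big)=\sum_{\nu:\ w\ll g_\nu^2}\xi_w(f_{\nu,\vec a}^2)
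+\sum_{\nu:\ g_\nu^2\text{ has the order of }w}\theta_\nu(b)^2\,\xi_w(g_\nu^2),
\end{equation}
and every $\xi_w(g_\nu^2)$ in the second sum is positive.

The coefficients of $\Phi(\vec a,t)$ in degrees $2k$ and higher do not depend on $b$. The left side of \eqref{eqn:coefficient} is therefore constant whenever $t^{2k-1}\ll w$. Go through these basis elements $w$ in decreasing order. At each stage, the sequences $f_{\nu,\vec a}$ in the first sum are already known to be bounded. The second sum is then bounded, and by \eqref{eqn:bounded} so is $f_{\nu,\vec a}$ for every $\nu$ in it. By induction, $f_{\nu,\vec a}$ is bounded whenever $t^{2k-1}\ll g_\nu^2$.

Finally, take $w=t^{2k-1}$. The first sum in \eqref{eqn:coefficient} is bounded and the second is nonnegative. The left side equals $-2(a_1+\dots+a_{k-1}+b)$, which tends to $-\infty$. This is a contradiction.
\end{proof}

\subsubsection*{Step 3: Proving Part (a)}

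Let $M_*(T)$ be the infimum of the $M$ for which $(T,M)$ is achievable. It is nondecreasing in $T$, and we claim that it is unbounded.

Otherwise a single $M$ works for every integer $T$. For each $T$, apply Lemma~\ref{lem:factor} to the functions $q\mapsto q(t)+M(1+t^n)$, $t=1,\dots,T$, with weights $2^{-t}$. This factorizes $\Phi$ on $\{1,\dots,T\}^k\times\{1,\dots,T\}$ with $s+1$ blocks, and
\[
B_\ell(t)\preceq2^tI,\qquad\tr A_\ell(\vec a)\leq\sum_{t=1}^\infty2^{-t}\Phi(\vec a,t)<\infty.
\]
These bounds do not depend on $T$. Along a diagonal subsequence, all of the countably many matrices converge. Their limits contradict Lemma~\ref{lem:infinite}, which proves the claim.

Next, a representation $Q=\Pi(Z)$ depends only on the image of the affine map $(\Pi,L_1,\dots,L_s)$. We may therefore take $d\leq n+1+sk^2$ in \eqref{eqn:lift}. Achievability is then a first-order condition on $(T,M)$ over the reals, so it is semialgebraic by the Tarski--Seidenberg theorem \cite{bpr}.

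A real semialgebraic function of $T$ that is not eventually zero is asymptotic to a nonzero multiple of a rational power of $T$, by its Puiseux expansion at infinity. Since $M_*$ is unbounded, there is $\eta'=\eta'(n,k,s)>0$ with $M_*(T)\geq T^{\eta'}$ for all large $T$. The same holds trivially if $M_*$ takes the value $+\infty$.

With \eqref{eqn:pair}, this gives $\lambda\leq C\delta^{\sigma_k+\eta'/(rn)}$ for all small $\delta$. Since $\lambda\leq1$, enlarging the constant covers the remaining $\delta$.

\subsubsection*{Step 4: Proving Part (b)}

This step is a quantitative variant of the combinatorial arguments in \cite{fawzi,averkov}. By \eqref{eqn:pair}, it suffices to show that $M\geq2^{-Cs}$ whenever $(1,M)$ is achievable. We may assume that $M\leq1$.

Let $N=(k+1)2^{k(s+1)}$. Apply Lemma~\ref{lem:factor} at the points $t=1/N,2/N,\dots,1$ with unit weights. Then $B_\ell(t)\preceq I$ and $\sum_\ell\tr A_\ell(\vec a)\leq3N$ for $\vec a\in[0,1]^k$.

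Put $\Gamma=M^{-k/(k+1)}$ and $G_{\ell,0}=MI$. For $j=1,\dots,k$, color each remaining point $t$ by the set of $\ell$ for which $B_\ell(t)\preceq\Gamma G_{\ell,j-1}$. Keep a largest color class, choose $a_j$ in it, and set $G_{\ell,j}=G_{\ell,j-1}+B_\ell(a_j)$. At least $k+1$ points survive all rounds, so some survivor $t_*$ differs from every $a_j$.

Fix $\ell$. If $t_*$ passes the test for $\ell$ in some round, then $B_\ell(t_*)\preceq\Gamma G_{\ell,k}$. Otherwise $a_j$ also fails it in round $j$, for every $j$. In that case $\det G_{\ell,j}\geq\Gamma\det G_{\ell,j-1}$, so $\det G_{\ell,k}\geq(\Gamma M)^k=1/\Gamma$. Since $G_{\ell,k}\preceq(k+1)I$, it follows that $I\preceq(k+1)^{k-1}\Gamma G_{\ell,k}$.

In both cases $B_\ell(t_*)\preceq(k+1)^{k-1}\Gamma G_{\ell,k}$. Pair this inequality with $A_\ell(\vec a)$, sum over $\ell$, and use $\Phi(\vec a,a_j)\leq2M$:
\[
N^{-2k}\leq\Phi(\vec a,t_*)\leq(k+1)^{k-1}\Gamma\,(3NM+2kM)=(k+1)^{k-1}(3N+2k)\,M^{1/(k+1)}.
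\]
Hence $M\geq2^{-Cs}$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

Steps 1--5 treat $n\geq r=2k$, and Step 6 treats $n<2k$. No constant $C$ below depends on $\mu_0$, $\delta$ or $J$.

\subsubsection*{Step 1: Estimating the Envelope}

By \eqref{eqn:psi}, we have $0\leq\psi'\leq ry^{r-1}$. It follows that $W\leq r+1$ and that
\[
(1-y)W(y)=(1-\delta/2)\big(1-y^r+(1-y)\psi(y)\big)
\]
is nonincreasing on $[0,1]$. For $y>y_0$ we also have $\psi'\geq ry^{r-1}/R$ and $\psi'\geq ry_0y^{r-2}$. Integrating from $y_0$ and using $y_0^r=\delta$ gives
\begin{equation}\label{eqn:envelope}
y^r\leq R\,(\delta+\psi(y)),\qquad y_0^{r-j}y^j\leq\max\{\delta,\,y_0y^{r-1}\}\leq\delta+\psi(y)\quad(0\leq j<r).
\end{equation}
These inequalities hold trivially for $y\leq y_0$.

\subsubsection*{Step 2: Proving Feasibility and Invariance}

Let $\vec x(t)$ follow $u=F\vec x$ from $\vec x\in S$. Given $y\in[0,1]$, define $y'\geq y$ by $1-y'=e^{-\mu t}(1-y)$. From \eqref{eqn:modes} and Step 1,
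\[
q_{\vec x(t)}(y)=e^{-\mu t}q_{\vec x}(y'),\qquad W(y)\geq e^{-\mu t}W(y').
\]
Each $|d_i|$ is nonincreasing along the motion. Thus $h(\vec x(t))\geq e^{-\mu t}h(\vec x)$, and $S$ is invariant under the linear feedback.

On $S$ we have $|x_1|\leq1-\delta/2+n\zeta\delta\leq1$. The coefficients of $q_{\vec x}$ are at most $C$ in absolute value, because $|q_{\vec x}|\leq r+1$ on $[0,1]$. For $1\leq j\leq n$ and small $\mu_0$, differentiating \eqref{eqn:modes} gives
\begin{equation}\label{eqn:derivatives}
|f_{\vec x}^{(j)}(0)|\leq C\mu^j+n^{n+1}\zeta\delta\tau^{-j}\leq C\mu_0+\beta/4\leq\beta/2.
\end{equation}
So the state limits hold on $S$, and $F\vec x\in[\ubar u,\bar u]$ on a neighborhood of the compact set $S$.

On that neighborhood the filter \eqref{eqn:filter} is feasible, bounded, Lipschitz in $\vec x$ and measurable in $t$. Outside $S$ it returns $F\vec x$. A solution that left $S$ would therefore follow the linear feedback after its last time in $S$, which contradicts the invariance just proved.

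\subsubsection*{Step 3: Counting the Constraints}

The Markov--Luk\'acs theorem \cite[Section~1.21]{szego} implies that a polynomial of degree at most $2k-1$ is nonnegative on $[a,b]$ if and only if it equals $(y-a)\Sigma_1+(b-y)\Sigma_2$. Here $\Sigma_1$ and $\Sigma_2$ are sums of squares of polynomials of degree at most $k-1$. Their Gram matrices give two LMIs of size $k$.

There are $2(J+1)$ such conditions on $W\pm q_{\vec x}$, and $2(n-r)$ linear inequalities on the $d_i$. The total is at most $4J+2n$ LMIs.

\subsubsection*{Step 4: Matching a Slowed Motion with the Slow Modes}

Let $\lambda=\theta\mu$ with $0<\theta\leq1$, and let $g$ be $(\lambda,\delta)$-admissible with initial state $\vec x$. Put $G(y)=g(-\mu^{-1}\log(1-y))$. The chain rule gives $|G^{(j)}|\leq C\theta$ almost everywhere on $[0,1/2]$ for $1\leq j\leq r$.

Let $H$ be the Taylor polynomial of $G$ of degree $r-1$ at $0$. Its nonconstant coefficients are at most $C\theta$ in absolute value, and
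\[
|H(y)|\leq1-\delta+C\theta y^r\qquad(0\leq y\leq1).
\]
On $[0,1/2]$ this is Taylor's formula. On $[1/2,1]$ it follows from $|H(0)|\leq1-\delta$ and the coefficient bounds.

Let $\tilde q$ consist of the terms of $HE$ of degree less than $r$. The discarded terms involve only nonconstant coefficients of $H$. Therefore
\begin{equation}\label{eqn:slow}
|\tilde q(y)|\leq(1-\delta)E(y)+C\theta y^r\qquad(0\leq y\leq1).
\end{equation}
Since $(1-y)E(y)=1-y^r$, the function $\tilde f(t)=(1-y)\tilde q(y)$ has the same derivatives as $g$ of orders $0,\dots,r-1$ at $t=0$. If $n=r$, then $q_{\vec x}=\tilde q$.

\subsubsection*{Step 5: Accounting for the Fast Modes}

Put $\rho=\mu\tau=\mu_0y_0\leq1/(2r)$ and $\Delta(v)=(f_{\vec x}-\tilde f)(\tau v)$. Then $\Delta^{(j)}(0)=0$ for $j<r$. For $r\leq j<n$, both $g^{(j)}(0)$ and $\tilde f^{(j)}(0)$ are at most $C\mu^j$ in absolute value, so $|\Delta^{(j)}(0)|\leq C\rho^r$.

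Fix $i\leq n-r$ and consider the operator
\[
\prod_{l=1}^r\Big(\frac{d}{dv}+l\rho\Big)\prod_{1\leq l\leq n-r,\ l\neq i}\Big(\frac{d}{dv}+l\Big).
\]
It has order $n-1$ and bounded coefficients. It annihilates every mode of $\Delta$ except $d_i(\vec x)e^{-iv}$, which it multiplies by a number of absolute value at least $2^{-r}$. Evaluating at $v=0$ gives, for small $\mu_0$,
\begin{equation}\label{eqn:fast}
|d_i(\vec x)|\leq C\rho^r=C\mu_0^r\delta\leq\zeta\delta.
\end{equation}

The slow part of $f_{\vec x}-\tilde f$ is $(1-y)(q_{\vec x}-\tilde q)(y)$. Its derivatives of orders $j<r$ at $t=0$ cancel those of the fast part. By \eqref{eqn:fast}, its $j$th derivative with respect to $\mu t$ is thus at most $C\rho^{r-j}$ in absolute value.

The coefficient of $y^j$ in $q_{\vec x}-\tilde q$ is a fixed linear combination of these derivatives of orders $0,\dots,j$. It is therefore at most $C\rho^{r-j}\leq C\mu_0y_0^{r-j}$ in absolute value. Combining this with \eqref{eqn:envelope} and \eqref{eqn:slow} gives
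\[
|q_{\vec x}(y)|\leq(1-\delta)E(y)+C(\theta R+\mu_0)(\delta+\psi(y)).
\]
Take $\theta=\mu_0/R$, with $\mu_0$ so small that $2C\mu_0\leq1/2$. Since $E\geq1$, the right side is at most $W(y)$. Together with \eqref{eqn:fast}, this shows that $\vec x\in S$. Hence
\[
\Lambda(S,\delta)\geq\theta\mu=\mu_0^2\,\delta^{\sigma_k+1/(2kJ)}.
\]

\subsubsection*{Step 6: The Case $n<2k$}

Here $S$ is defined by $|(1-y)q_{\vec x}(y)|\leq1$ on $[0,1]$. These are two inequalities of degree at most $n\leq2k-1$, so four LMIs suffice by Step 3. The set is invariant under $u=F\vec x$ by its definition. The bound \eqref{eqn:derivatives} and the rest of Step 2 apply without the fast terms.

Step 4 does not use the parity of $r$. With $r=n$ and $\delta=0$, it gives $|f_{\vec x}|\leq1-y^n+C\theta y^n$ for $\vec x\in K(\theta\mu_0,0)$. This is at most $1$ for a small constant $\theta$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

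\subsubsection*{Step 1: Extending the Limitation}

Choose $\vec z\in\mathcal P$ and $l$ with $\vec w_l^\top\vec z=1$. Map each state to the scalar state $(-\vec w_l^\top\vec x_1,\dots,-\vec w_l^\top\vec x_n)$. This map preserves representability, and the image of $K$ satisfies \eqref{eqn:wall} with $\bar u\|\vec w_l\|$ in place of $\bar u$.

For $g_{\vec a}$ as in \eqref{eqn:test}, the motion $-g_{\vec a}(t)\vec z$ stays in $(1-\delta)\mathcal P$. For small $c_0$ its input has norm at most $\lambda^n\bar u$. Its initial state maps to that of $g_{\vec a}$. These are the only facts about $K$ and $K(\lambda,\delta)$ used in Appendix~\ref{app:limit}.

\subsubsection*{Step 2: Extending the Filter}

Apply the feedback $F$ in each coordinate, so that $\vec q_{\vec x}$ and $\vec d_i$ in \eqref{eqn:modes} are vectors. For $n\geq2k$, define $S$ by
\[
\vec w_l^\top\vec q_{\vec x}(y)\leq W(y),\qquad\vec w_l^\top\vec d_i(\vec x)\leq\zeta\delta\qquad\text{for all }l,\ i\text{ and }y\in[0,1].
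\]
This takes $p(2(J+1)+n-2k)\leq p(2J+n)$ LMIs. For $n<2k$, require $(1-y)\vec w_l^\top\vec q_{\vec x}(y)\leq1$ instead, which takes $2p$ LMIs. In either case let $h$ be the smallest slack.

As in Appendix~\ref{app:filter}, the linear feedback preserves each of these conditions, and they imply $\vec x_1\in\mathcal P$. Since $\mathcal P$ is bounded, they also give $\|\vec q_{\vec x}\|\leq C$ on $[0,1]$ and $\|\vec d_i\|\leq C\zeta\delta$. Choosing first $\zeta$ and then $\mu_0$ small therefore gives $\|F\vec x\|\leq\bar u/2$ on $S$.

The filter projects $\vec u_{nom}$ onto the ball with center $F\vec x$ and radius $\min\{\kappa\max\{h,0\},\bar u/2\}$. It respects the input limit on $S$, and it renders $S$ invariant by the argument in Step 2 of Appendix~\ref{app:filter}.

It remains to bound the speed ratio. Let $\vec g$ stay in $(1-\delta)\mathcal P$ with $\|\vec g^{(n)}\|\leq\lambda^n\bar u$. For each $t$, the Taylor polynomial of $\vec g$ of degree $n-1$ at $t$ has norm at most $C$ on $[t,t+1/\lambda]$. Rescaling that interval to $[0,1]$ and bounding the coefficients gives $\|\vec g^{(j)}(t)\|\leq C\lambda^j$ for $j<n$.

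Steps 4--6 of Appendix~\ref{app:filter} now apply to each $g=\vec w_l^\top\vec g$. Their upper bounds on $H$, $\tilde q$, $q_{\vec x}$ and $d_i$ use only $g\leq1-\delta$ and $|g^{(j)}|\leq C\lambda^j$ for $0\leq j\leq n$. This gives the stated speed ratios, and Corollary~\ref{cor:sharp} follows as before. \hfill$\Box$

\end{document}
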